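\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cor}{\operatorname{cor}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cn}{\mathcal{C}_n}

\allowdisplaybreaks
\begin{document}

\title{The Uniform Law of Large Numbers under Network Dependence:\\ Rates and the Exact Dimension Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many parameters a uniform law of large numbers (ULLN) can accommodate for $\psi$-dependent network data. Let $\rho_n$ be the average dependence coefficient over pairs of nodes, floored at $n^{-3}$. \citet{Sasaki2025} proves a ULLN for Lipschitz classes of fixed dimension when $\rho_n\to0$. With no further condition on the network or on the dependence, I bound the expected uniform error in dimension $p$ by a constant times $p\rho_n^{1/6}$. For $p$ at least a constant times $\log n$, this bound is attained up to a factor $(\log n)^{1/3}$. The ULLN holds for all such models if and only if $p_n^6\rho_n\to0$. The results extend to unbounded and discontinuous functions, and they give consistency of M and GMM estimators of growing dimension.
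\end{abstract}

\section{Introduction}\label{sec:intro}

Much of the recent asymptotic theory for network data rests on the framework of \citet*[henceforth KMS]{KMS2021}. Following \citet{DL1999}, KMS bound covariances between Lipschitz functions of distant groups of nodes. Their law of large numbers restricts the network through a single number $\rho_n$, the average dependence coefficient over pairs of nodes, which must vanish. \citet[Theorem 1]{Sasaki2025} shows that the same condition yields a uniform law of large numbers (ULLN) for bounded Lipschitz functions indexed by a fixed compact subset of $\R^p$.\footnote{The first version of that paper announced a maximal inequality for network data. It does not appear in the superseding version of July 2025, to which I refer throughout.}

Sasaki's theorem gives no rate, and it does not cover models whose dimension grows with the sample. Its proof adds up second-moment bounds over a net whose size is exponential in $p$. Even if $\rho_n=O(1/n)$, that argument reaches only $p=o(\log n)$.

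Quantitative results are available under other dependence conditions. \citet{LeeSong2019} study empirical processes when non-neighbors are conditionally independent. \citet{GaoPouzo2026} derive maximal inequalities for graph-dependent data by coupling. \citet{SasakiZheng2026} obtain high-dimensional Gaussian approximations for functions of independent shocks, assuming exponential decay of dependence, polynomial growth of neighborhoods, and a suitable partition into clusters. Such structure can deliver faster rates than those below. It is not part of the KMS conditions, however, which bound only covariances and leave the shape of the network free.

The main contribution of this paper is to find what the KMS conditions deliver on their own. First, I prove a maximal inequality of order $\rho_n^{1/6}\log J$ for $J$ bounded Lipschitz functions on an arbitrary network. Second, I deduce a ULLN with rate $p\rho_n^{1/6}$, together with a version for unbounded and discontinuous functions that contains Sasaki's theorem. Third, I show that neither the exponent $1/6$ nor the linear dependence on $p$ can be improved, and that $p_n^6\rho_n\to0$ is the exact condition for the ULLN to hold in all models. When $\rho_n$ is of order $1/n$, the admissible dimension thus rises from $o(\log n)$ to $o(n^{1/6})$, and it can rise no further.

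Several ingredients are borrowed. Smoothing a maximum by a log-sum-exp is a standard device \citep*[e.g.,][]{CCK2013}, as are chaining and bracketing \citep{vdVW1996}. \citet{Leung2022} uses small random subsamples to weaken dependence, for the purpose of inference. Deducing concentration from weak correlation between two nearby copies of a statistic is in the spirit of \citet{AlonMilman1985}. The lower bounds use the tensorization theorem of \citet{Witsenhausen1975}, a familiar tool for counterexamples in the theory of mixing \citep{Bradley2007}.

Section \ref{sec:setup} gives the setup, and Section \ref{sec:main} states the main results. Sections \ref{sec:m} and \ref{sec:gmm} apply them to M and GMM estimation. Section \ref{sec:summary} summarizes. All proofs are in the appendix.

\section{The Setup}\label{sec:setup}

Write $\|\cdot\|$ for the Euclidean norm and $x_+=\max\{x,0\}$. As in KMS, equip $\R^{v\times a}$ with the metric $\sum_{l=1}^a\|x_l-y_l\|$. Let $L_{v,a}$ be the class of functions $g:\R^{v\times a}\to\R$ whose supremum norm $\|g\|_\infty$ and Lipschitz constant $\Lip(g)$ are finite. Throughout, $n\ge2$.

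\subsection{Conditionally $\psi$-Dependent Processes}

Consider an undirected network on $N_n=\{1,\dots,n\}$ that is measurable with respect to a $\sigma$-algebra $\Cn$. Let $d_n(i,j)$ be the path distance, and let $d_n(A,B)=\min_{i\in A,j\in B}d_n(i,j)$. Node $i$ carries a random vector $Y_{n,i}\in\R^v$, where $v$ may depend on $n$. Write $Y_{n,A}=(Y_{n,i})_{i\in A}$.

\begin{assumption}[KMS, Definition 2.2 and Assumption 2.1 (a)]\label{a:psi}
There are a constant $C$ and $\Cn$-measurable coefficients $\vartheta_{n,s}\ge0$ such that
\begin{equation}\label{eq:psi}
\bigl|\Cov\bigl(g(Y_{n,A}),h(Y_{n,B})\mid\Cn\bigr)\bigr|
\le C|A||B|\bigl(\|g\|_\infty+\Lip(g)\bigr)\bigl(\|h\|_\infty+\Lip(h)\bigr)\vartheta_{n,s}\quad\text{a.s.}
\end{equation}
whenever $s\in\mathbb N$, $d_n(A,B)\ge s$, $g\in L_{v,|A|}$, and $h\in L_{v,|B|}$.
\end{assumption}

Let $\delta_n^\partial(s)=n^{-1}|\{(i,j):d_n(i,j)=s\}|$ be the average shell size, and define\footnote{For a disconnected network, the sum includes $s=\infty$ with $\vartheta_{n,\infty}=\inf_s\vartheta_{n,s}$. This term can be taken to be zero if distinct components are conditionally independent. Some such convention is needed even for the pointwise law, as identical observations on a network without links show.}
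\[
\rho_n=\max\Bigl\{n^{-3},\ \frac1n\sum_{s\ge1}\delta_n^\partial(s)\,\vartheta_{n,s}\Bigr\}.
\]
The condition that $\rho_n\to0$ a.s.\ is Assumption 3.2 of KMS and Assumption 2 of \citet{Sasaki2025}. No other feature of the network enters the upper bounds.

For a function $g$ on $\R^v$, put
\[
\bar P_ng=\frac1n\sum_{i\in N_n}E\bigl(g(Y_{n,i})\mid\Cn\bigr)
\quad\text{and}\quad
Z_n(g)=\frac1n\sum_{i\in N_n}g(Y_{n,i})-\bar P_ng .
\]

\subsection{Function Classes}

Let $\{f_n(\cdot,\theta):\theta\in\Theta_n\}$ be a class of measurable real functions on $\R^v$. The object of interest is
\[
D_n=\sup_{\theta\in\Theta_n}\bigl|Z_n\bigl(f_n(\cdot,\theta)\bigr)\bigr|,
\]
which I take to be measurable. I consider two alternative conditions on the class.

\begin{assumption}[Lipschitz Class]\label{a:lip}
$\Theta_n$ is a compact subset of the unit ball of $\R^{p_n}$, $|f_n|\le1$, and $|f_n(y,\theta)-f_n(y',\theta')|\le\|y-y'\|+\|\theta-\theta'\|$ for all $y,y',\theta,\theta'$.
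\end{assumption}

This is the setting of \citet{Sasaki2025}, with bounds that are uniform in $\theta$ and a dimension that may grow. Other values of the constants reduce to this case by rescaling.

\begin{assumption}[General Class]\label{a:gen}
For each $\eta>0$ and each $n$, there are nonrandom functions $g_{n,k},h_{n,k}$, $k\le J_n$, with supremum norms at most $b_n$ and Lipschitz constants at most $\Lambda_n$, and a nonrandom measurable function $e_n\ge0$, such that:
(i) for each $\theta\in\Theta_n$, some $k$ satisfies $|f_n(\cdot,\theta)-g_{n,k}|\le h_{n,k}+e_n$ on the supports of the $Y_{n,i}$;
(ii) $\limsup_n\max_k\bar P_n(h_{n,k}+e_n)\le\eta$ a.s.; and
(iii) $\bigl(b_n\rho_n^{1/6}+(b_n\Lambda_n)^{1/2}\rho_n^{1/4}\bigr)\log(2J_n)\to0$ a.s.
\end{assumption}

The hypotheses of Sasaki's theorem imply Assumption \ref{a:gen}. There, $\rho_n\to0$ a.s., $\Theta$ is a fixed compact set, each $f(\cdot,\theta)$ lies in $L_{v,1}$, and $f$ is $\overline L$-Lipschitz in $\theta$. It suffices to take $g_{n,k}=f(\cdot,\theta_k)$ over a finite $\eta/\overline L$-net, $h_{n,k}=\eta$, and $e_n=0$. In general, $e_n$ absorbs the error from truncating an unbounded class.

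Discontinuous classes of growing dimension are also covered. Let $f_n(y,\theta)=1\{\theta^\top y\le0\}$, with $\theta$ on the unit sphere of $\R^{p_n}$. Suppose that $\|Y_{n,i}\|\le B_n$, where $B_n\ge2$, and that the conditional densities of all $\theta^\top Y_{n,i}$ are bounded by a constant $\bar c$. Put $t=\min\{1,\eta/(4\bar c)\}$, and take a $t/B_n$-net $\{\theta_k\}$ of at most $(3B_n/t)^{p_n}$ points. With
\[
g_{n,k}(y)=\min\bigl\{1,(t-\theta_k^\top y)_+/(2t)\bigr\},\qquad
h_{n,k}(y)=\min\bigl\{1,(2-|\theta_k^\top y|/t)_+\bigr\},\qquad e_n=0,
\]
Assumption \ref{a:gen} holds as soon as $p_n\rho_n^{1/6}\log B_n\to0$ a.s.

\section{Uniform Law of Large Numbers}\label{sec:main}

\subsection{Upper Bounds}

The key result is a maximal inequality in which the number of functions enters logarithmically.

\begin{theorem}[Maximal Inequality]\label{t:max}
Let $g_1,\dots,g_J\in L_{v,1}$ satisfy $\|g_k\|_\infty\le b$ and $\Lip(g_k)\le\Lambda$. If Assumption \ref{a:psi} holds, then
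\[
E\Bigl[\max_{k\le J}|Z_n(g_k)|\Bigm|\Cn\Bigr]\le K\Bigl(b\rho_n^{1/6}+(b\Lambda)^{1/2}\rho_n^{1/4}\Bigr)\log(2J)\quad\text{a.s.},
\]
where $K$ depends only on $C$.
\end{theorem}

The proof takes no union bound over the functions. It draws two subsamples of about $\rho_n^{-1/3}$ nodes with weak dependence between them. Each subsample reproduces a smoothed maximum of the full-sample averages. By \eqref{eq:psi}, the two reproductions are nearly uncorrelated, so the smoothed maximum is nearly constant. This holds for every subfamily of the functions. Doubling the family therefore raises the expected maximum only by an additive term.

\begin{theorem}[Uniform Law of Large Numbers]\label{t:ulln}
Suppose that Assumption \ref{a:psi} holds.
\begin{enumerate}
\item[(i)] Under Assumption \ref{a:lip}, $E[D_n\mid\Cn]\le Kp_n\rho_n^{1/6}$ a.s., where $K$ depends only on $C$.
\item[(ii)] Under Assumption \ref{a:lip} with $p_n=p\ge2$ fixed,
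\[
E[D_n\mid\Cn]\le K_p\,(\rho_n+n^{-1})^{\frac16+\frac{2}{3(p+2)}}\log n\quad\text{a.s.},
\]
where $K_p$ depends only on $C$ and $p$.
\item[(iii)] Under Assumption \ref{a:gen}, $E[D_n\mid\Cn]\to0$ a.s.
\end{enumerate}
\end{theorem}

Part (iii) contains Theorem 1 of \citet{Sasaki2025}. Optimizing the net in the proof of that theorem gives the exponent $1/(2p+2)$, or $1/(p+2)$ if the second moments are summed before taking a square root. Both exponents are smaller than the one in part (ii), and both vanish as $p$ grows.

\subsection{Lower Bounds}

For $\rho\in[n^{-3},1]$, define the worst-case error $R(n,p,\rho)$ as the supremum of $E[D_n]$ over all models of the following kind. The network has $n$ nodes, the observations are scalar, Assumption \ref{a:psi} holds with $C=1$, trivial $\Cn$, and $\rho_n\le\rho$, and Assumption \ref{a:lip} holds with $p_n=p$. Theorem \ref{t:ulln} (i) gives $R(n,p,\rho)\le K\min\{1,p\rho^{1/6}\}$.

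\begin{theorem}[Sharpness]\label{t:lower}
The following hold for all $n\ge2$, $p\ge1$, and $\rho\in[n^{-3},1]$, with absolute constants $c,K>0$.
\begin{enumerate}
\item[(i)] For each $t>0$, there are $c_t,r_t>0$, depending only on $t$, such that $R(n,p,\rho)\ge c_t$ whenever $p\rho^{1/6}\ge t$ and $\rho\le r_t$.
\item[(ii)] If $p\ge K\log n$, then $R(n,p,\rho)\ge c\min\{1,\ p\rho^{1/6}(\log n)^{-1/3}\}$.
\item[(iii)] $R(n,p,\rho)\ge c\,\bigl(\rho/\log^2n\bigr)^{\frac16+\frac{3}{2p}}$.
\end{enumerate}
\end{theorem}

Part (i) loses no logarithmic factor. Together with Theorem \ref{t:ulln} (i), it immediately gives the threshold.

\begin{corollary}[Exact Dimension Threshold]\label{c:threshold}
Let $\bar\rho_n\in[n^{-3},1]$ and $\bar\rho_n\to0$. Then $R(n,p_n,\bar\rho_n)\to0$ if and only if $p_n^6\bar\rho_n\to0$.
\end{corollary}

Consider the leading case $\bar\rho_n=1/n$, in which each single average converges at the rate $n^{-1/2}$. The threshold is $p_n=o(n^{1/6})$, whereas independent data allow $p_n=o(n)$. By part (iii), the uniform rate can be polynomially slower than $n^{-1/2}$ for every fixed $p\ge5$. Moreover, $1/6$ is the largest exponent that is valid for all fixed $p$.

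\section{M Estimation}\label{sec:m}

In this section and the next, $\Cn$ is trivial. Let $\hat\theta_M$ be a measurable maximizer of $n^{-1}\sum_if_n(Y_{n,i},\theta)$ over $\Theta_n$, and let $\bar Q_n(\theta)=\bar P_nf_n(\cdot,\theta)$.

\begin{assumption}[Identification for M Estimation]\label{a:m}
There are $\theta_{0,n}\in\Theta_n$ such that, for each $\varepsilon>0$,
$\liminf_n\inf_{\|\theta-\theta_{0,n}\|\ge\varepsilon}\bigl(\bar Q_n(\theta_{0,n})-\bar Q_n(\theta)\bigr)>0$.
\end{assumption}

The threshold for the ULLN is also the threshold for consistency.

\begin{corollary}[Consistency of the M Estimator]\label{c:m}
(i) Suppose that Assumptions \ref{a:psi} and \ref{a:m} hold. If Assumption \ref{a:lip} holds with $p_n^6\rho_n\to0$, or if Assumption \ref{a:gen} holds, then $\|\hat\theta_M-\theta_{0,n}\|\stackrel{p}{\to}0$.
(ii) Let $\bar\rho_n$ be as in Corollary \ref{c:threshold}, with $p_n^6\bar\rho_n\not\to0$. Then $\hat\theta_M$ is inconsistent in some model that satisfies Assumptions \ref{a:psi}, \ref{a:lip}, and \ref{a:m} with $\rho_n\le\bar\rho_n$.
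\end{corollary}

\section{GMM Estimation}\label{sec:gmm}

Now let $f_n$ take values in $\R^{k_n}$, and put $\bar f_n(\theta)=n^{-1}\sum_if_n(Y_{n,i},\theta)$. Let $\hat\theta_{GMM}$ be a measurable minimizer of $\bar f_n(\theta)^\top W_n\bar f_n(\theta)$ over $\Theta_n$. Here $W_n$ is symmetric and positive definite, and its condition number is $O_p(1)$.

\begin{assumption}[Identification for GMM Estimation]\label{a:gmm}
There are $\theta_{0,n}\in\Theta_n$ such that $E\bar f_n(\theta_{0,n})=0$ and, for each $\varepsilon>0$, $\liminf_n\inf_{\|\theta-\theta_{0,n}\|\ge\varepsilon}\|E\bar f_n(\theta)\|>0$.
\end{assumption}

\begin{corollary}[Consistency of the GMM Estimator]\label{c:gmm}
Suppose that Assumptions \ref{a:psi}, \ref{a:lip}, and \ref{a:gmm} hold, with Euclidean norms replacing absolute values in Assumption \ref{a:lip}. If $(p_n+k_n)^6\rho_n\to0$, then $\|\hat\theta_{GMM}-\theta_{0,n}\|\stackrel{p}{\to}0$.
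\end{corollary}

\section{Summary and Discussions}\label{sec:summary}

The dependence conditions behind the pointwise law of KMS support a ULLN in $o(\rho_n^{-1/6})$ dimensions, and in general no more. The lower bounds concern worst cases. They use specially designed networks and observations whose range grows with $n$, so further structure can improve the rates.

Two gaps remain. For $p\ge K\log n$, the upper and lower bounds on the rate differ by a factor of order at most $(\log n)^{1/3}$. For fixed $p\ge2$ and $\rho=1/n$, I locate the optimal exponent only between $\frac16+\frac2{3(p+2)}$ and $\frac16+\frac3{2p}$. Neither gap affects the threshold.

\appendix
\section*{Appendix}

The results are proved in the order in which they were stated. The constants $K$ and $c$ may change from line to line. They depend only on $C$ in the upper bounds and are absolute in the lower bounds.

\section{Proofs}

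\subsection{Proof of Theorem \ref{t:max}}

The set $\{g\in L_{v,a}:\|g\|_\infty+\Lip(g)\le1\}$ is separable under uniform convergence on compact sets. By dominated convergence, outside one null set, the regular conditional law of the data given $\Cn$ satisfies \eqref{eq:psi} for all $A,B,s,g,h$ simultaneously. I work under this law, so the network and the coefficients are nonrandom.

Dividing by $b$, assume that $b=1$. Adding the functions $-g_k$ to the family, assume that $J\ge2$. It then suffices to show that $E\max_kZ_n(g_k)\le K(\rho_n^{1/6}+\Lambda^{1/2}\rho_n^{1/4})\log J$.

Let $X_i\in[-2,2]^J$ have coordinates $X_{ik}=g_k(Y_{n,i})-Eg_k(Y_{n,i})$. Put $\tau_{ij}=\vartheta_{n,d_n(i,j)}$ for $i\ne j$, and $\tau_{ii}=0$. Then $n^{-2}\sum_{i,j}\tau_{ij}\le\rho_n$. Since some pair of nodes attains $d_n(A,B)$, inequality \eqref{eq:psi} holds for all disjoint nonempty $A$ and $B$ with $\max_{i\in A,j\in B}\tau_{ij}$ in place of $\vartheta_{n,s}$.

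\begin{lemma}\label{l:conc}
Let a nonempty set $V\subset N_n$ and real numbers $r,m>0$ satisfy
\[
\max_{i\in V}\frac1{|V|}\sum_{j\in V}\tau_{ij}\le r,\qquad m\le|V|,\qquad m^3r\le1,\qquad \Lambda^2m^2r\le1 .
\]
Put $Z=|V|^{-1}\sum_{i\in V}X_i$. For nonempty $S\subset\{1,\dots,J\}$, put $F_S(z)=\log\sum_{k\in S}e^{\sqrt m\,z_k}$. Then $E|F_S(Z)-EF_S(Z)|\le K$.
\end{lemma}

\begin{proof}
Write $F=F_S$, and let $M$ be a median of $F(Z)$. I show that
\begin{equation}\label{eq:tail}
P\bigl(|F(Z)-M|\ge6x\bigr)\le 64e^{-x/2}+Kx^{-3}\qquad\text{for all }x\ge640 .
\end{equation}
Integrating gives $E|F(Z)-M|\le K$, which implies the lemma. The function $F$ is $\sqrt m$-Lipschitz for the maximum norm, so $|F(Z)-M|\le4\sqrt m$. Hence I may assume that $640\le x\le\sqrt m$.

\medskip\noindent\emph{Step 1: Two subsamples.}
Let $q=\lceil40m/x\rceil$, so that $40m/x\le q\le80m/x\le|V|/8$. Call $i,j\in V$ \emph{close} if $i=j$ or $\tau_{ij}>8qr$. This relation is symmetric. By Markov's inequality, each node is close to at most $1+|V|/(8q)\le|V|/(4q)$ nodes.

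Partition $V$ into blocks $V_1,\dots,V_q$ whose shares $\alpha_l=|V_l|/|V|$ lie in $[1/(2q),2/q]$. Draw $I_l$ and $I_l'$ uniformly from $V_l$, with all $2q$ draws independent of each other and of the data. Call $j\in V$ \emph{free} if it is close to none of $I_1,\dots,I_q$. Each block has at least $|V|/(2q)$ nodes, so a union bound gives $P(j\text{ is not free})\le1/2$. The weights
\[
w_j=\frac{1\{j\text{ is free}\}}{P(j\text{ is free})}
\]
therefore lie in $[0,2]$ and have mean one. Define
\[
Z'=\sum_{l=1}^q\alpha_lX_{I_l}\quad\text{and}\quad Z''=\sum_{l=1}^q\alpha_lw_{I_l'}X_{I_l'} .
\]

\medskip\noindent\emph{Step 2: Both subsamples reproduce $F(Z)$.}
Condition on the data in this step. I use the bounded differences inequality \citep{McDiarmid1989} in the following form. If a function $\Gamma$ of independent variables changes by at most $c_l$ when its $l$-th argument changes, then $Ee^{u(\Gamma-E\Gamma)}\le\exp(u^2\sum_lc_l^2/8)$ for all $u\in\R$. Note that $\sum_l\alpha_l^2\le2/q$.

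The variable $Z_k'$ has mean $Z_k$ and $c_l=4\alpha_l$, which gives the bound $\exp(4u^2/q)$. Given $I_1,\dots,I_q$, the variable $Z_k''$ has mean $|V|^{-1}\sum_jw_jX_{jk}$ and $c_l=8\alpha_l$, which gives $\exp(16u^2/q)$. This conditional mean has expectation $Z_k$. Changing one $I_l$ alters at most $|V|/(2q)$ of the terms $w_jX_{jk}$, each by at most $4$. The conditional mean thus has $c_l=2/q$, which gives $\exp(u^2/(2q))$. Consequently, for $\Delta=Z'-Z$ and for $\Delta=Z''-Z$,
\[
Ee^{\pm\sqrt m\,\Delta_k}\le e^{20m/q}\le e^{x/2}\quad\text{for every }k.
\]

The numbers $\omega_k=e^{\sqrt mZ_k-F(Z)}$, $k\in S$, sum to one and depend only on the data. They satisfy
\[
e^{F(Z+\Delta)-F(Z)}=\sum_{k\in S}\omega_ke^{\sqrt m\,\Delta_k}
\quad\text{and}\quad
e^{F(Z)-F(Z+\Delta)}\le\sum_{k\in S}\omega_ke^{-\sqrt m\,\Delta_k},
\]
where the second relation follows from the first by Jensen's inequality. Markov's inequality now shows that the event
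\[
\mathcal E=\{|F(Z')-F(Z)|>x\}\cup\{|F(Z'')-F(Z)|>x\}
\]
has probability at most $4e^{-x/2}$.

\medskip\noindent\emph{Step 3: The covariance bound.}
Now condition on the $2q$ draws instead, and mark this conditioning by an asterisk. The law of the data is unchanged. Define the $[0,1]$-valued variables
\[
g=\min\Bigl\{1,\frac{(M+2x-F(Z'))_+}{x}\Bigr\}\quad\text{and}\quad
h=\min\Bigl\{1,\frac{(F(Z'')-M-4x)_+}{x}\Bigr\}.
\]
They are functions of $Y_{n,A}$ and $Y_{n,B}$, respectively, where $A=\{I_1,\dots,I_q\}$ and $B$ consists of the free nodes among $I_1',\dots,I_q'$. These sets are disjoint and have at most $q$ elements each. Also, $\tau_{ij}\le8qr$ for $i\in A$ and $j\in B$.

Since the blocks are disjoint, no node appears twice in $Z'$ or twice in $Z''$. Both are therefore $(4\Lambda/q)$-Lipschitz functions of the data, with values in $\R^J$ under the maximum norm. Hence $g$ and $h$ have Lipschitz constants at most $4\Lambda\sqrt m/(qx)\le\Lambda/\sqrt m$. By \eqref{eq:psi},
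\[
|\Cov^*(g,h)|\le8Cq^3r\Bigl(1+\frac{\Lambda}{\sqrt m}\Bigr)^2
\le16C\Bigl(\frac{80}x\Bigr)^3\bigl(m^3r+\Lambda^2m^2r\bigr)\le Kx^{-3}.
\]
If $B$ is empty, then $h$ is constant and the bound is trivial.

Outside $\mathcal E$, three facts hold: $gh=0$; $F(Z)\le M$ implies $g=1$; and $F(Z)\ge M+6x$ implies $h=1$. With $\varepsilon=P^*(\mathcal E)$, it follows that
\[
\tfrac12P\bigl(F(Z)\ge M+6x\bigr)\le(E^*g+\varepsilon)(E^*h+\varepsilon)\le E^*g\,E^*h+3\varepsilon\le4\varepsilon+Kx^{-3}.
\]
Averaging over the draws gives $P(F(Z)\ge M+6x)\le32e^{-x/2}+Kx^{-3}$. The same argument applied to $-F$ and $-M$ bounds the lower tail. This proves \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:max}]
Let $V$ and $r$ satisfy the first condition of Lemma \ref{l:conc}, and take $m=\min\{|V|,r^{-1/3},\Lambda^{-1}r^{-1/2}\}$. If $S$ is the union of nonempty sets $S_1$ and $S_2$, then $F_S\le\log2+\max\{F_{S_1},F_{S_2}\}$. Hence
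\[
EF_S(Z)\le\log2+\max_{l=1,2}EF_{S_l}(Z)+\sum_{l=1,2}E\bigl|F_{S_l}(Z)-EF_{S_l}(Z)\bigr|
\le\max_{l=1,2}EF_{S_l}(Z)+K .
\]
For a singleton $S$, we have $EF_S(Z)=0$. Repeated halving thus gives $EF_{\{1,\dots,J\}}(Z)\le K\lceil\log_2J\rceil$. Since $\sqrt m\max_kZ_k\le F_{\{1,\dots,J\}}(Z)$,
\begin{equation}\label{eq:V}
E\max_k\frac1{|V|}\sum_{i\in V}X_{ik}\le K\bigl(|V|^{-1/2}+r^{1/6}+\Lambda^{1/2}r^{1/4}\bigr)\log J .
\end{equation}

It remains to group the nodes by $r_i=n^{-1}\sum_j\tau_{ij}$. Let $V^0=\{i:r_i\le\rho_n\}$, and let $V^l=\{i:2^{l-1}\rho_n<r_i\le2^l\rho_n\}$ for $l\ge1$. The average of the $r_i$ is at most $\rho_n$, so $\pi_l=|V^l|/n\le2^{1-l}$. Apply \eqref{eq:V} to each nonempty $V^l$ with $r=2^l\rho_n/\pi_l$, multiply by $\pi_l$, and sum. This gives
\[
E\max_kZ_n(g_k)\le K\log J\sum_{l\ge0}\Bigl(\pi_l^{1/2}n^{-1/2}+\pi_l^{5/6}2^{l/6}\rho_n^{1/6}+\pi_l^{3/4}2^{l/4}\Lambda^{1/2}\rho_n^{1/4}\Bigr).
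\]
Each of the three factors that depend on $l$ is at most $2^{1-l/2}$. Since $n^{-1/2}\le\rho_n^{1/6}$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{t:ulln}}

\begin{proof}
All expectations are conditional on $\Cn$. Write $Z(\theta)=Z_n(f_n(\cdot,\theta))$ and $p=p_n$.

(i) Since $D_n\le2$, assume that $\rho_n\le1$. For $j\ge0$, let $T_j$ be a maximal $2^{-j}$-separated subset of $\Theta_n$. It is a $2^{-j}$-net, and comparing volumes gives $|T_j|\le2^{(j+2)p}$. For $j\ge1$ and $\theta\in T_j$, choose $\theta^-\in T_{j-1}$ within distance $2^{1-j}$ of $\theta$. The function $f_n(\cdot,\theta)-f_n(\cdot,\theta^-)$ has supremum norm at most $2^{1-j}$ and Lipschitz constant at most $2$. As $Z(\cdot)$ is Lipschitz, for every $j_0\ge0$,
\[
D_n\le\max_{\theta\in T_{j_0}}|Z(\theta)|+\sum_{j>j_0}\max_{\theta\in T_j}|Z(\theta)-Z(\theta^-)| .
\]
Applying Theorem \ref{t:max} to each term of the sum yields
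\begin{equation}\label{eq:chain}
ED_n\le E\max_{\theta\in T_{j_0}}|Z(\theta)|+Kp\,(j_0+1)\bigl(2^{-j_0}\rho_n^{1/6}+2^{-j_0/2}\rho_n^{1/4}\bigr).
\end{equation}
Take $j_0=0$, and apply Theorem \ref{t:max} to the first term as well.

(ii) Put $r=\rho_n+n^{-1}$, and assume again that $r\le1$. Inequality \eqref{eq:psi} for singletons gives $EZ(\theta)^2\le n^{-1}+4C\rho_n$. The first term in \eqref{eq:chain} is therefore at most $K(|T_{j_0}|r)^{1/2}$. Choose $j_0=\lceil\frac2{3(p+2)}\log_2(1/r)\rceil$, so that $j_0+1\le K\log n$. Then
\[
ED_n\le K_p\Bigl(r^{\frac12-\frac p{3(p+2)}}+r^{\frac16+\frac2{3(p+2)}}+r^{\frac14+\frac1{3(p+2)}}\Bigr)\log n .
\]
The first two exponents are equal, and the third is no smaller when $p\ge2$.

(iii) Fix $\eta>0$. Assumption \ref{a:gen} (i) gives
\[
D_n\le\max_k|Z_n(g_{n,k})|+\max_k|Z_n(h_{n,k})|+Z_n(e_n)+2\max_k\bar P_n(h_{n,k}+e_n).
\]
Almost surely, $\bar P_ne_n$ is finite for all large $n$, and then $EZ_n(e_n)=0$. Theorem \ref{t:max} and Assumption \ref{a:gen} (ii)--(iii) imply that $\limsup_nED_n\le2\eta$ a.s. Let $\eta\downarrow0$ along a sequence.
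\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}

The examples are built from a random vector $\xi=(\xi_1,\dots,\xi_n)\in\{-1,1\}^n$. Let $\cor(A,B)$ be the maximal correlation of $\xi_A$ and $\xi_B$, that is, the largest correlation between a function of $\xi_A$ and a function of $\xi_B$. For a latent variable $T$, define
\[
\sigma(A\mid T)^2=\sup\bigl\{\Var\bigl(E[\varphi(\xi_A)\mid T]\bigr):E\varphi(\xi_A)^2\le1\bigr\}.
\]
If $\xi_A$ and $\xi_B$ are independent given $T$, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cor}
\cor(A,B)\le\sigma(A\mid T)\,\sigma(B\mid T).
\end{equation}

\begin{lemma}\label{l:embed}
Suppose that a network and numbers $\vartheta_s$ satisfy $n^{-1}\sum_{s\ge1}\delta_n^\partial(s)\vartheta_s\le\rho$, and that $\cor(A,B)\le|A||B|\vartheta_s$ whenever $d_n(A,B)\ge s\ge1$. Suppose that $E[\xi_i\mid T]=\mu(T)$ for all $i$. Let $T_1,\dots,T_J$ be independent copies of $T$. If $0<\varepsilon\le1/2$ and $J\le(2\varepsilon)^{-p}$, then some model admitted in the definition of $R(n,p,\rho)$, with $\Theta_n$ the unit ball, satisfies
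\[
E\sup_\theta Z_n\bigl(f_n(\cdot,\theta)\bigr)\ge\varepsilon\Bigl(E\max_{k\le J}\mu(T_k)-E\mu(T)\Bigr).
\]
\end{lemma}

\begin{proof}
Take independent copies $(T_k,\xi^{(k)})$ of $(T,\xi)$, and set $Y_{n,i}=\sum_{k=1}^J2^{k-1}(1+\xi_i^{(k)})$. Distinct sign vectors give distinct even integers. By linear interpolation, there are $1$-Lipschitz functions $h_k:\R\to[-1,1]$ with $h_k(Y_{n,i})=\xi_i^{(k)}$.

\citet[Theorem 1]{Witsenhausen1975} shows that, for finitely many independent pairs, the maximal correlation between the vector of first members and the vector of second members equals the largest maximal correlation within a pair. Hence $|\Cov(g(Y_{n,A}),h(Y_{n,B}))|\le\cor(A,B)\|g\|_\infty\|h\|_\infty$, and Assumption \ref{a:psi} holds with $C=1$.

By comparing volumes, the unit ball contains points $\theta_1,\dots,\theta_J$ at mutual distances of at least $2\varepsilon$. Put
\[
f_n(y,\theta)=\sum_{k=1}^J\bigl(\varepsilon-\|\theta-\theta_k\|\bigr)_+h_k(y).
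\]
The factors in $\theta$ are $1$-Lipschitz and are positive on disjoint open balls, so Assumption \ref{a:lip} holds. Finally, $E[Z_n(f_n(\cdot,\theta_k))\mid T_1,\dots,T_J]=\varepsilon(\mu(T_k)-E\mu(T))$. Jensen's inequality gives the claim.
\end{proof}

For part (i), let $\nu(x)=\frac12e^{-1/x}$ for $x>0$ and $\nu(x)=0$ otherwise. This function is smooth and nondecreasing, and each of its derivatives is bounded. For an integer $q\ge2$, let $\Gamma_q$ be the law with density $u^{2q}e^{-u}/(2q)!$ on $(0,\infty)$.

\begin{lemma}\label{l:smooth}
Under $P_t$, $t\in\R$, let $\zeta_1,\dots,\zeta_a$ be independent. Suppose that either (a) $\zeta_l\in\{-1,1\}$ has mean $\nu(t-u_l)$ for given numbers $u_l\ge0$, or (b) each $t-\zeta_l$ has law $\Gamma_q$. Let $\varphi$ be a bounded measurable function of $(\zeta_1,\dots,\zeta_a)$ such that $E_t\varphi$ is constant on $t\le0$. If $T$ is exponential with rate $\kappa$, then for $1\le k\le q$,
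\[
E\bigl[(E_T\varphi-E_0\varphi)^2\bigr]\le K_q\,(a/\kappa^2)^k\,E\bigl[E_T\varphi^2\bigr],
\]
where $K_q$ depends only on $q$.
\end{lemma}

\begin{proof}
For $0\le j\le q$, the $j$-th derivative in $t$ of the density of $\zeta_l$ equals that density times a function $H_{l,j}$, with $H_{l,0}=1$. For $j\ge1$, differentiating the total mass gives $E_tH_{l,j}=0$. Moreover, $E_tH_{l,j}^2\le K_q$. In case (a), this holds because both probabilities are at least $1/4$. In case (b), $H_{l,j}$ is a fixed polynomial of degree $j$ in $1/(t-\zeta_l)$, and $\int u^{-2q}\,d\Gamma_q(u)<\infty$.

Differentiation under the integral sign shows that $w(t)=E_t\varphi-E_0\varphi$ has $q$ bounded continuous derivatives. By the Leibniz rule, $w^{(k)}(t)=E_t[\varphi H]$, where
\[
H=\sum_{j_1+\dots+j_a=k}\frac{k!}{j_1!\cdots j_a!}\prod_{l=1}^aH_{l,j_l}.
\]
Terms with different sets $\{l:j_l>0\}$ are orthogonal under $P_t$. There are at most $a^k$ such sets, and the terms for any one set have a sum whose $L^2$ norm is bounded in terms of $q$. Hence $E_tH^2\le K_qa^k$, and so $w^{(k)}(t)^2\le K_qa^kE_t\varphi^2$.

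If $u$ and $u'$ are bounded and continuous and $u(0)=0$, integration by parts gives $Eu(T)^2=(2/\kappa)E[u(T)u'(T)]$. This yields the classical Hardy inequality $Eu(T)^2\le4\kappa^{-2}Eu'(T)^2$. Since $w$ vanishes on $(-\infty,0]$, the inequality applies to $w,w',\dots,w^{(k-1)}$ in turn. The lemma follows.
\end{proof}

\begin{proof}[Proof of part (i)]
\emph{The network.} I use the Margulis--Gabber--Galil expanders \citep*[see][Section 8]{HLW2006}. There is $\gamma>1$ such that, for every integer $\ell\ge2$, some graph on $\ell^2$ vertices with degrees at most $8$ has the following property. Every set $S$ of at most $\ell^2/2$ vertices, together with its neighbors, has at least $\gamma|S|$ vertices. Fix an integer $q\ge3$ with $\gamma^{(q-2)/4}\ge18$. This $q$ is an absolute constant.

Assume that $\rho\le2^{-6}$. Let $\ell=\lfloor\rho^{-1/6}\rfloor$ and $m=\ell^2$, so that $m\le n$. Partition $N_n$ into $m$ nonempty clusters of at most $2n/m$ nodes each, and identify the clusters with the vertices of the expander. Link two nodes if their clusters are equal or adjacent. The network is connected, and $\delta_n^\partial(s)\le9^s\cdot2n/m$.

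\medskip\noindent\emph{The signs.} Let $T$ be exponential with rate $\kappa=K_0\ell$, where $K_0\ge1$ is chosen below. Give each cluster $j$ a variable $U_j$ with law $\Gamma_q$, independently of each other and of $T$. Given $T$ and $U=(U_j)$, let the $\xi_i$ be independent signs, with mean $\nu(T-U_j)$ for the nodes of cluster $j$.

Let $A$ be a set of nodes that meets $a'$ clusters. Then
\begin{equation}\label{eq:sig}
\sigma(A\mid T)\le\sigma(A\mid T,U)\le K|A|/\kappa^2
\quad\text{and}\quad
\sigma(A\mid T)\le K(a'/\kappa^2)^{q/2}.
\end{equation}
The first inequality is Jensen's. For the second, apply case (a) of Lemma \ref{l:smooth} with $k=2$, conditionally on $U$. For $t\le0$ the signs are fair, so $E_t\varphi$ depends on neither $t$ nor $U$. Averaging over $U$ therefore bounds $\Var(E[\varphi(\xi_A)\mid T,U])$. For the third, apply case (b) with $k=q$ to the conditional expectation of $\varphi(\xi_A)$ given the $a'$ variables $T-U_j$. This function is constant when all its arguments are negative, and its second moment is at most $E\varphi(\xi_A)^2$.

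\medskip\noindent\emph{The coefficients.} For disjoint $A$ and $B$, the vectors $\xi_A$ and $\xi_B$ are independent given $(T,U)$. By \eqref{eq:cor} and \eqref{eq:sig}, $\cor(A,B)\le K|A||B|\kappa^{-4}$.

Suppose next that $d_n(A,B)\ge s\ge2$. The clusters meeting $A$ and those meeting $B$ are then at distance at least $s$ in the expander. In particular, $\xi_A$ and $\xi_B$ are independent given $T$. With $j=\lfloor(s-1)/2\rfloor\ge(s-2)/2$, the neighborhoods of radius $j$ of these two sets of clusters are disjoint. One of them, say that of $A$, has at most $m/2$ vertices. Expansion gives $a'\le m\gamma^{-j}\le\kappa^2\gamma^{-j}$. Since also $a'\le|A|$,
\[
\cor(A,B)\le K\Bigl(\frac{a'}{\kappa^2}\Bigr)^{q/2}\frac{|B|}{\kappa^2}
\le K|A||B|\kappa^{-4}\gamma^{-j(q-2)/2}\le K|A||B|\kappa^{-4}18^{2-s}.
\]
Thus one can take $\vartheta_s=K_1\kappa^{-4}18^{-s}$ for all $s\ge1$, where $K_1$ does not depend on $K_0$. As $\ell\ge\rho^{-1/6}/2$,
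\[
\frac1n\sum_{s\ge1}\delta_n^\partial(s)\vartheta_s\le\frac{2K_1}{K_0^4\ell^6}\le\rho
\]
for a sufficiently large absolute constant $K_0$.

\medskip\noindent\emph{The error.} Here $\mu(x)=E\nu(x-U_1)$. This function is nonnegative, nondecreasing, and positive for $x>0$. Also, $E\mu(T)\le\|\nu'\|_\infty/\kappa$. Take $J=2^p$ and $\varepsilon=1/4$ in Lemma \ref{l:embed}. With probability $1-(1-1/J)^J\ge1/2$,
\[
\max_kT_k\ge\frac{\log J}{\kappa}\ge\frac{p\rho^{1/6}\log2}{K_0}\ge\frac{t\log2}{K_0}=:t'.
\]
Therefore $R(n,p,\rho)\ge\frac14\bigl(\frac12\mu(t')-\|\nu'\|_\infty/\kappa\bigr)$. This is at least $\mu(t')/16$ once $\rho$ is below a number that depends only on $t$.
\end{proof}

\begin{proof}[Proof of parts (ii) and (iii)]
\emph{The signs.} Let $m\ge3$ be a real number chosen below, and put $\alpha=m^{-9/2}$. Let $T$ equal zero with probability $1-\alpha$, and let it be exponential with rate $\sqrt m$ otherwise. Put $\xi_i=\operatorname{sign}(T+G_i)$, where the $G_i$ are standard normal and independent of each other and of $T$. Write $\phi$ and $\Phi$ for the normal density and distribution function. I first show that, for $|A|=a$,
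\begin{equation}\label{eq:gauss}
\sigma(A\mid T)\le5m^{-2}+3e^{-m/(8a)}.
\end{equation}

The statistic $S=a^{-1/2}\sum_{i\in A}(T+G_i)$ is sufficient for $T$, and its conditional law is $N(\sqrt a\,T,1)$. Let $E\varphi(\xi_A)^2\le1$, and put $h(S)=E[\varphi(\xi_A)\mid S]$. Then $Eh(S)^2\le1$ and $E[\varphi(\xi_A)\mid T]=(\phi*h)(\sqrt a\,T)$. With $\beta=\sqrt{m/a}$, the density of $S$ is $(1-\alpha)\phi+\alpha\chi$, where
\[
\chi(x)=\int_0^\infty\beta e^{-\beta u}\phi(x-u)\,du=\beta e^{\beta^2/2-\beta x}\Phi(x-\beta)
=\beta\phi(x)\int_0^\infty e^{(x-\beta)u-u^2/2}\,du .
\]
In particular, $\int h^2\phi\le2$ and $\alpha\int h^2\chi\le1$. Moreover, $\chi(x)\le2\beta\phi(x)$ for $x\le\beta$, and $\chi(x)\ge\frac12\beta e^{\beta^2/2-\beta x}$ for $x>\beta$.

Split $h$ into $h_1=h1_{(-\infty,\beta]}$ and $h_2=h-h_1$. Jensen's inequality gives $(\phi*h)(0)^2\le2$ and
\[
\int_0^\infty\beta e^{-\beta u}(\phi*h_1)(u)^2\,du\le\int h_1^2\chi\le4\beta .
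\]
Next, $e^{-\beta u/2}(\phi*h_2)(u)$ is the convolution of $e^{-\beta x/2}h_2(x)$ with $e^{-\beta x/2}\phi(x)$, and the latter function has integral $e^{\beta^2/8}$. Young's convolution inequality gives
\[
\int_0^\infty\beta e^{-\beta u}(\phi*h_2)(u)^2\,du\le e^{\beta^2/4}\int\beta e^{-\beta x}h_2(x)^2\,dx
\le2e^{-\beta^2/4}\int h_2^2\chi\le\frac2\alpha e^{-\beta^2/4}.
\]
A variance is at most the mean squared deviation from any constant. Hence
\[
\Var\bigl(E[\varphi(\xi_A)\mid T]\bigr)\le\alpha\int_0^\infty\beta e^{-\beta u}\bigl((\phi*h)(u)-(\phi*h)(0)\bigr)^2du
\le6\alpha+12\alpha\beta+6e^{-\beta^2/4}.
\]
Since $\beta\le\sqrt m$, the right side is at most $18m^{-4}+6e^{-m/(4a)}$. This proves \eqref{eq:gauss}.

It follows that $\sigma(A\mid T)\le14a/m$ for every $a$, and that $\sigma(A\mid T)\le8m^{-2}$ if $a\le m/(16\log m)$.

\medskip\noindent\emph{The network.} Let $k=\lceil m/(16\log m)\rceil$. Link each pair of nodes independently with probability $\min\{1,4k^{-1}\log n\}$. The probability that some two disjoint sets of $k$ nodes have no link between them is at most $n^{2k}n^{-4k}\le1/4$. The average degree exceeds $8nk^{-1}\log n$ with probability at most $1/2$. Fix a network for which neither event occurs.

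If $d_n(A,B)\ge2$, then one of the two sets has fewer than $k$ nodes, and hence fewer than $m/(16\log m)$. By \eqref{eq:cor}, one can take $\vartheta_1=196m^{-2}$ and $\vartheta_s=196m^{-3}$ for $s\ge2$. Then
\[
\frac1n\sum_{s\ge1}\delta_n^\partial(s)\vartheta_s\le K m^{-3}\log m\,\log n .
\]
Choose $m=K_2(\rho^{-1}\log^2n)^{1/3}$. As $\rho\ge n^{-3}$, we have $m\le K_2n^2$, and so $\log m\le2(1+\log K_2)\log n$. For a sufficiently large absolute constant $K_2$, the last display is at most $\rho$, and $m\ge3$.

\medskip\noindent\emph{The error.} Here $\mu(x)=2\Phi(x)-1$, which lies between $\frac12\min\{x,1\}$ and $x$ for $x\ge0$. In particular, $E\mu(T)\le\alpha/\sqrt m$, where $\alpha<0.05$. Suppose that $J\alpha\ge1$, and put $x=(1+\log(J\alpha))/\sqrt m$. Then $P(T\ge x)=1/(eJ)$, so $P(\max_kT_k\ge x)\ge1-e^{-1/e}\ge0.3$. Since $\min\{x,1\}\ge m^{-1/2}$,
\[
E\max_k\mu(T_k)-E\mu(T)\ge0.1\min\Bigl\{1,\frac{1+\log(J\alpha)}{\sqrt m}\Bigr\}.
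\]

For part (ii), apply Lemma \ref{l:embed} with $J=2^p$ and $\varepsilon=1/4$. If $p\ge K\log n$ with $K$ large, then $J\ge m^9$ and $J\alpha\ge\sqrt J$. This gives $R(n,p,\rho)\ge c\min\{1,p/\sqrt m\}$. For part (iii), take $J=\lceil1/\alpha\rceil$ and $\varepsilon=J^{-1/p}/2$. This gives $R(n,p,\rho)\ge c\,m^{-1/2-9/(2p)}$. Substituting the value of $m$ completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{c:m}}

\begin{proof}
(i) The definition of $\hat\theta_M$ gives $\bar Q_n(\theta_{0,n})-\bar Q_n(\hat\theta_M)\le2D_n$. The right side is $o_p(1)$ by Theorem \ref{t:ulln}, and Assumption \ref{a:m} yields the claim.

(ii) Along a subsequence, the proof of Theorem \ref{t:lower} (i) provides models on the unit ball in which $Z(\theta)=Z_n(f_n(\cdot,\theta))$ satisfies $E\sup_\theta Z(\theta)\ge c_0$ for a fixed $c_0\in(0,1]$. For the other values of $n$, use constant observations and $f_n=0$. Replace $f_n$ by
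\[
\tfrac13\bigl(f_n(y,\theta)-\bar P_nf_n(\cdot,\theta)-\tfrac{c_0}2\|\theta\|\bigr).
\]
Assumption \ref{a:lip} still holds. The population criterion is $-c_0\|\theta\|/6$, so Assumption \ref{a:m} holds with $\theta_{0,n}=0$. The estimator maximizes $Z(\theta)-c_0\|\theta\|/2$, and $Z$ is $2$-Lipschitz. Hence
\[
\sup_\theta Z(\theta)-\tfrac{c_0}2\le Z(\hat\theta_M)\le Z(0)+2\|\hat\theta_M\| .
\]
Taking expectations gives $E\|\hat\theta_M\|\ge c_0/4$ along the subsequence. Since $\|\hat\theta_M\|\le1$, the estimator is inconsistent.
\end{proof}

\subsection{Proof of Corollary \ref{c:gmm}}

\begin{proof}
The functions $u^\top f_n(\cdot,\theta)/4$, with $\|u\|\le1$ and parameter $(\theta,u)/2$, satisfy Assumption \ref{a:lip} in dimension $p_n+k_n$. Write $\mu_n(\theta)=E\bar f_n(\theta)$. By Theorem \ref{t:ulln} (i),
\[
E\sup_\theta\|\bar f_n(\theta)-\mu_n(\theta)\|\le K(p_n+k_n)\rho_n^{1/6}\to0 .
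\]
In particular, $\|\bar f_n(\theta_{0,n})\|=o_p(1)$. The definition of the estimator and the bound on the condition number of $W_n$ give $\|\bar f_n(\hat\theta_{GMM})\|=o_p(1)$. Hence $\|\mu_n(\hat\theta_{GMM})\|=o_p(1)$, and Assumption \ref{a:gmm} yields the claim.
\end{proof}

\end{document}
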